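\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{\alph{enumi}}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}

\title{On the Connected Components of Structured\\ Stabilizing Feedback Gains: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Bu, Mesbahi and Mesbahi: for a discrete-time linear system with $n$ states, the stabilizing feedback gains in a linear subspace can form exactly $2^{\lfloor n/2\rfloor}$ connected components. We take $A=B=I$ and give the gain the zero pattern of a companion matrix. One determinant expansion then yields exactly $2^{n-1}$ components, in discrete and continuous time alike, and padding yields every smaller power of two. No stability test is applied and no inequality is solved. For $n=2k+1$, a second zero pattern yields exactly $2^{n-1}k!$ components.
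\end{abstract}

\section{Introduction}

The topology of the set of stabilizing feedback gains matters for any synthesis method that searches directly over gains. A gradient flow, for example, cannot leave the connected component in which it starts; see~\cite{ding} for the consequences for local search. Unconstrained stabilizing state-feedback gains form a connected set, but this can fail once the gain is confined to a linear subspace, as in decentralized control.

For continuous-time systems with $n$ states, Feng and Lavaei~\cite{feng1,feng2} obtained $2^{n-1}$ components from the stability properties of tridiagonal Schwarz matrices. The discrete-time counterpart is the main result of Bu, Mesbahi and Mesbahi~\cite[Lemma~4.11]{mimo}, who found an instance with $B=I$ and exactly $2^{\lfloor n/2\rfloor}$ components. Their proof computes the spectral radius along a line of $2\times2$ matrices and solves the resulting quadratic inequalities. It then tunes a parameter so that the solutions form two intervals, and takes a direct sum. More recently, Lee~\cite[Appendix~I.4]{lee} has analyzed a two-state example with diagonal gains through its trace and determinant. In each of these approaches, one has to work out which members of a given family of matrices are stable.

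This paper removes that step. We use a family that has the eigenvalue $1$ whenever one of $n-1$ designated entries vanishes, and whose remaining entries otherwise realize \emph{every} characteristic polynomial exactly once. We then never need to know which polynomials are stable, only that they form a connected set. The proof in~\cite{mimo} is already short; the one given here dispenses with its eigenvalue formula, its inequalities and its tuned parameter. It also gives more: there are $2^{n-1}$ components, the subspace is a zero pattern with no ties between entries, and one instance serves both time domains.

The ingredients are familiar. Separating components by the signs of entries that cannot vanish is the mechanism of~\cite{feng1}; it also appears, for a different class of policies, in~\cite[Appendix~C]{liu}. Identifying single-input gains with polynomials is classical pole placement. The contractibility of the set of stable polynomials is also known; see~\cite{fam,siso}. Our contribution is the choice of instances in which these facts suffice.

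In \S\ref{sec:prelim} we fix the notation. The main result is proved in \S\ref{sec:structured}, where we also recover the count for the particular matrices of~\cite{mimo} and obtain a factorial count for odd $n$. As an independent complement, \S\ref{sec:schur} proves the results of~\cite{mimo} on unconstrained discrete-time state feedback without the Brunovsky form. We conclude in \S\ref{sec:conclusion}.

\section{Notation and Preliminaries}
\label{sec:prelim}

We write $\bb M_{m\times n}(\bb R)$ for the real $m\times n$ matrices. For a square matrix $M$, let $\chi_M(z)=\det(zI-M)$, let $\mathrm{Sp}(M)$ be the spectrum with multiplicities, and let $\rho(M)$ be the spectral radius. A polynomial is \emph{Schur stable} if its zeros lie in the open unit disk, and \emph{Hurwitz stable} if they lie in the open left half plane. A matrix $M$ is stable if $\chi_M$ is. In particular, an eigenvalue with real part at least $1$ excludes both kinds of stability.

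Let $\ca P_{\ca S}$ and $\ca P_{\ca H}$ be the sets of Schur and Hurwitz stable monic real polynomials of degree $n$, topologized by their coefficients.

\begin{observation}
\label{obs:poly}
$\ca P_{\ca S}$ and $\ca P_{\ca H}$ are contractible, and hence connected.
\end{observation}

\begin{proof}
Multiplying the coefficient of $z^{n-j}$ by $t^j$, for $j=1,\dots,n$, multiplies every zero by $t$. As $t$ goes from $1$ to $0$, this contracts $\ca P_{\ca S}$ to $z^n$. For $\ca P_{\ca H}$, do the same in powers of $z+1$, which moves every zero along a segment to $-1$.
\end{proof}

\subsection{On structured feedback gains}

Consider the system $x(t+1)=Ax(t)+Bu(t)$, or $\dot x=Ax+Bu$, with $n$ states, $m$ inputs and feedback $u=-Kx$. Given a linear subspace $\ca U\subseteq\bb M_{m\times n}(\bb R)$, put
\begin{align*}
\ca K_{\ca S}&=\{K\in\ca U: A-BK\text{ is Schur stable}\},\\
\ca K_{\ca H}&=\{K\in\ca U: A-BK\text{ is Hurwitz stable}\}.
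\end{align*}
We call $\ca U$ a \emph{zero pattern} if it is defined by requiring certain entries to vanish. When subscripts are omitted, $(\ca K,\ca P)$ stands for either $(\ca K_{\ca S},\ca P_{\ca S})$ or $(\ca K_{\ca H},\ca P_{\ca H})$.

\section{Connectedness of Structured Feedback Gains}
\label{sec:structured}

In this section we establish the following, always with $B=I$:
\begin{enumerate}
\item For every $n$, the set $\ca K$ can have exactly $2^{n-1}$ components, or any smaller power of two.
\item For the block diagonal instance of~\cite{mimo} with $n=2k$, the set $\ca K_{\ca S}$ has exactly $2^k$ components.
\item For $n=2k+1$, the set $\ca K$ can have exactly $2^{n-1}k!$ components.
\end{enumerate}

\begin{theorem}
\label{thm:main}
Let $n\ge1$ and $A=B=I$, and let $\ca U$ be the zero pattern consisting of the matrices
\[
K=\begin{pmatrix}
0&-g_1&&\\
&\ddots&\ddots&\\
&&0&-g_{n-1}\\
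h_1&\cdots&h_{n-1}&h_n
\end{pmatrix},\qquad g\in\bb R^{n-1},\quad h\in\bb R^n.
\]
Then $\ca K_{\ca S}$ and $\ca K_{\ca H}$ each have exactly $2^{n-1}$ connected components, all contractible.
\end{theorem}

\begin{proof}
If some $g_i=0$, then $K$ has a zero row, so $I-K$ has the eigenvalue $1$ and $K\notin\ca K$. Suppose that all $g_i\ne0$. Expansion along the last row gives\footnote{Deleting the last row and the $j$th column of $(z-1)I+K$ leaves the direct sum of two triangular matrices. One has $j-1$ diagonal entries $z-1$, and the other has diagonal $-g_j,\dots,-g_{n-1}$. An empty product equals $1$.}
\begin{equation}
\label{eq:companion}
\chi_{I-K}(z)=(z-1)^n+\sum_{j=1}^{n}h_j\,g_j\cdots g_{n-1}\,(z-1)^{j-1}.
\end{equation}
Every monic real polynomial of degree $n$ therefore arises from exactly one $h$: to get $h_j$, divide its coefficient of $(z-1)^{j-1}$ by $g_j\cdots g_{n-1}$. Thus $K\mapsto(g,\chi_{I-K})$ is a homeomorphism
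\[
\ca K\;\cong\;(\bb R\setminus\{0\})^{n-1}\times\ca P.
\]
The first factor consists of $2^{n-1}$ disjoint open orthants, and the second is contractible by Observation~\ref{obs:poly}.
\end{proof}

The count $2^{\lfloor n/2\rfloor}$ of~\cite{mimo} is the case $k=\lfloor n/2\rfloor$ of the next statement.

\begin{corollary}
For all integers $0\le k<n$, there is an instance with $n$ states, $B=I$ and a zero pattern $\ca U$ for which $\ca K_{\ca S}$ and $\ca K_{\ca H}$ each have exactly $2^k$ connected components.
\end{corollary}

\begin{proof}
Take the instance of Theorem~\ref{thm:main} with $k+1$ states. Append a diagonal block $-\frac12 I$ of size $n-k-1$ to $A$, and a zero block to $K$. The added eigenvalues are stable in both senses.
\end{proof}

\begin{remark}
The lower bound in discrete time does not even need Observation~\ref{obs:poly}. The signs of the $g_i$ are constant on each component. Every choice of signs occurs, because $h_j=\binom{n}{j-1}/(g_j\cdots g_{n-1})$ turns~\eqref{eq:companion} into $z^n$.
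\end{remark}

\subsection{The block diagonal instance}

Lemma~4.11 of~\cite{mimo} is stated for particular matrices, with parameters $|a_j|>2$.\footnote{We take the entries not listed in that lemma's definition of $\ca U$ to be zero, as its proof does.} For completeness we treat these too. The argument below is a shortened form of the calculation in~\cite{mimo}, arranged so that the components are again labeled by signs.

\begin{proposition}
Let $n=2k$, $B=I$ and $|a_j|\ge2$ for $j=1,\dots,k$, and let
\[
A=\bigoplus_{j=1}^k\begin{pmatrix}0&a_j^2\\0&0\end{pmatrix},\qquad
\ca U=\Bigg\{\bigoplus_{j=1}^k\alpha_j\begin{pmatrix}0&a_j^2\\-1&0\end{pmatrix}:\alpha\in\bb R^k\Bigg\}.
\]
Then $\ca K_{\ca S}$ has exactly $2^k$ connected components.
\end{proposition}

\begin{proof}
In the coordinates $g_j=a_j(\alpha_j-\frac12)$ we have $\chi_{A-K}(z)=\prod_j(z^2+g_j^2-a_j^2/4)$. Stability thus says that each $g_j^2$ lies in the open interval of radius $1$ about $a_j^2/4$. This interval consists of positive numbers, so $\ca K_{\ca S}$ consists of one nonempty box in each open orthant.
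\end{proof}

\subsection{More than exponentially many components}

In Theorem~\ref{thm:main}, the components are separated by coordinate hyperplanes. The same method gives more components if stability also forbids certain quantities to coincide.

\begin{lemma}
Let $n=2k+1$ with $k\ge1$ and $A=B=I$. Let $\ca U$ be the zero pattern consisting of the matrices
\[
K=\begin{pmatrix}
D_1&&&-g_1e\\
&\ddots&&\vdots\\
&&D_k&-g_ke\\
(h_1\;\,h_2)&\cdots&(h_{2k-1}\;\,h_{2k})&h_n
\end{pmatrix},\qquad
D_j=\begin{pmatrix}0&v_j\\-w_j&0\end{pmatrix},\quad
e=\begin{pmatrix}1\\0\end{pmatrix},
\]
with $g,v,w\in\bb R^k$ and $h\in\bb R^n$. Then $\ca K_{\ca S}$ and $\ca K_{\ca H}$ each have exactly $2^{n-1}k!$ connected components, all contractible.
\end{lemma}

\begin{proof}
Put $s=z-1$, $c_j=v_jw_j$ and $q_j=\det(sI+D_j)=s^2+c_j$. Since $(sI+D_j)^{-1}e=(s,w_j)^\top/q_j$, a Schur complement gives the identity of rational functions
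\begin{equation}
\label{eq:fractions}
\frac{\chi_{I-K}(z)}{q_1\cdots q_k}=s+h_n+\sum_{j=1}^k\frac{g_j\,(h_{2j-1}\,s+w_j\,h_{2j})}{q_j}.
\end{equation}
If $w_j=0$, then $K$ has a zero row and $K\notin\ca K$. If $g_j=0$, or if $c_j=c_l$ for some $l\ne j$, then clearing denominators in~\eqref{eq:fractions} shows that $q_j$ divides $\chi_{I-K}$. The two zeros $s$ of $q_j$ sum to $0$, so one of them gives an eigenvalue with real part at least $1$. Again $K\notin\ca K$.

In all other cases $(g,w,c)$ lies in
\[
X=\{(g,w,c)\in\bb R^{3k}: g_j\ne0\text{ and }w_j\ne0\text{ for all }j,\ \ c_1,\dots,c_k\text{ distinct}\},
\]
and $v_j=c_j/w_j$. The $q_j$ are now pairwise coprime. By the existence and uniqueness of partial fractions, \eqref{eq:fractions} shows that $h\mapsto\chi_{I-K}$ is an affine bijection onto the monic real polynomials of degree $n$. This bijection depends continuously on $(g,w,c)$, and hence so does its inverse. It follows that $\ca K\cong X\times\ca P$. Finally, $X$ is the disjoint union of $4^kk!=2^{n-1}k!$ nonempty open convex sets, one for each choice of the signs of the $g_j$ and $w_j$ and of the order of the $c_j$. Observation~\ref{obs:poly} completes the proof.
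\end{proof}

\section{Properties of Unstructured Schur Stabilizing Gains}
\label{sec:schur}

Let $(A,B)$ be controllable, and let $\ca S_s=\{K\in\bb M_{m\times n}(\bb R):\rho(A-BK)<1\}$. This set is nonempty by pole placement, and open because $\rho$ is continuous. The following properties are derived in~\cite[\S4]{mimo} by reduction to the Brunovsky form:
\begin{enumerate}
\item $\ca S_s$ is contractible.
\item $\ca S_s$ is regular open, with boundary $\{K:\rho(A-BK)=1\}$.
\item $\ca S_s$ is unbounded when $m\ge2$.
\end{enumerate}
We prove them directly. For the first we use the standard substitution $Y=KP$, which~\cite{mimo} uses to prove contractibility in continuous time; for discrete time see also~\cite[\S5]{lee}. Recall the discrete Lyapunov theorem: if $P\succ0$ and $P-MPM^\top\succ0$, then $\rho(M)<1$. Conversely, if $\rho(M)<1$, then $P-MPM^\top=I$ has a unique solution, and this solution is positive definite.

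\begin{lemma}
If $(A,B)$ is controllable, then $\ca S_s$ is contractible.
\end{lemma}

\begin{proof}
Let $\ca L$ be the convex set of pairs $(P,Y)$ with $P$ symmetric and
\[
\begin{pmatrix}P&AP-BY\\(AP-BY)^\top&P\end{pmatrix}\succ0.
\]
By a Schur complement, this says that $P\succ0$ and $P-MPM^\top\succ0$ for $M=A-BYP^{-1}$. So $(P,Y)\mapsto YP^{-1}$ maps $\ca L$ continuously into $\ca S_s$. It has the continuous right inverse $K\mapsto(P_K,KP_K)$, where $P_K$ solves the Lyapunov equation for $A-BK$. Hence $\ca S_s$ is homeomorphic to a retract of a convex set.
\end{proof}

For the other two properties we move one mode at a time, as in classical modal control~\cite{simon}.

\begin{lemma}
If $(A,B)$ is controllable, then $\partial\ca S_s=\{K:\rho(A-BK)=1\}$, and $\ca S_s$ is the interior of its closure. If moreover $m\ge2$, then $\ca S_s$ is unbounded.
\end{lemma}

\begin{proof}
Let $\lambda$ be an eigenvalue of $M=A-BK$. If $\lambda$ is real, let $W$ be a real left eigenvector. Otherwise, let the two rows of $W$ be the real and imaginary parts of a left eigenvector. Then $W$ has full row rank $d\in\{1,2\}$, and $WM=RW$ for a real matrix $R$ with spectrum $\{\lambda\}$ or $\{\lambda,\bar\lambda\}$. The matrix $G=WB$ is nonzero, since otherwise $WA^jB=R^jWB=0$ for all $j$. For $L\in\bb M_{m\times d}(\bb R)$, the matrix $M-BLW$ agrees with $M$ on the invariant subspace $\ker W$, and $W(M-BLW)=(R-GL)W$. So replacing $K$ by $K+LW$ replaces $\mathrm{Sp}(R)$ by $\mathrm{Sp}(R-GL)$ and leaves the other eigenvalues unchanged.

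Suppose that $\rho(M)=|\lambda|=1$, and take $L=\varepsilon G^\top R$. A nonreal pair stays nonreal for small $\varepsilon$, so the moved eigenvalues have modulus
\[
|\det(R-GL)|^{1/d}=\det(I-\varepsilon GG^\top)^{1/d}.
\]
For small $\varepsilon>0$ this is less than $1$, and at most $n$ such steps give a point of $\ca S_s$ arbitrarily close to $K$. For small $\varepsilon<0$ it exceeds $1$, which gives points arbitrarily close to $K$ outside the closure of $\ca S_s$. Since $\rho\le1$ on that closure, the first two claims follow.

Now let $m\ge2$ and $K\in\ca S_s$, and choose any eigenvalue $\lambda$. If $GL=0$ for some $L\ne0$, then $\ca S_s$ contains the line $K+tLW$, $t\in\bb R$. Otherwise $m=d=2$ and $G$ is invertible. Then $\ca S_s$ contains the line $K+G^{-1}(R-tN)W$ for any nonzero real nilpotent $2\times2$ matrix $N$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For $A=B=I$ and the companion zero pattern, a stabilizing gain amounts to $n-1$ nonzero numbers and one stable polynomial. This proves the exponential count of~\cite{mimo}, improved from $2^{\lfloor n/2\rfloor}$ to $2^{n-1}$, by one argument for discrete and continuous time. A second zero pattern shows that the number of components admits no bound of the form $C^n$. We have not determined the largest number of components possible with $n$ states.

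\end{document}
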